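\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ne}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\natsN}{\mathbb{N}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MVN}{\operatorname{MVN}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Route to the Asymptotics of\\ Network Count Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Nason introduced the GNARI and NGNAR models for counts on a network and established strong consistency and asymptotic normality of their least squares and quasi-likelihood estimators. We give one short proof for both models and all of these estimators. It exploits the fact that the regressors take countably many values. A single induction supplies stationarity and all moments, and grouping the observations by their recent past reduces consistency to the convergence of sample means. The proof needs no coupling, convexity in the parameter, compact parameter space or third derivatives. It applies to arbitrary initial values and to global minimizers, even for the non-convex softplus least squares criterion.
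\end{abstract}

\section{Introduction}

\subsection{Network count time series}

Let $G$ be a fixed graph on the nodes $1,\ldots,N$. A network count time series records a count $X_{i,t}\in\natsN$ at each node $i$ and time $t$. We write $\bX_t=(X_{1,t},\ldots,X_{N,t})^T$, and $\calF_t$ for the history up to time $t$. Let $\Ne^{(r)}(i)$ be the set of nodes at distance $r\geq1$ from $i$. These nodes carry connection weights $w_{i,q}\geq0$, whose sum over each $\Ne^{(r)}(i)$ is at most one. The generalized network autoregression (GNAR) of \citet{gnar} is built on the linear predictor
\begin{equation}\label{eq:eta}
\eta_{i,t}=\alpha_{i,0}+\sum_{j=1}^p\Big(\alpha_{i,j}X_{i,t-j}+\sum_{r=1}^{s_j}\beta_{j,r}\sum_{q\in\Ne^{(r)}(i)}w_{i,q}X_{q,t-j}\Big).
\end{equation}

\subsection{GNARI and NGNAR models}

\citet{ln} adapt \eqref{eq:eta} to counts in two ways. Their GNARI model uses binomial thinning, and their NGNAR model passes $\eta_{i,t}$ through a response function. They obtain stationarity under the condition
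\begin{equation}\label{eq:LN}
\sum_{j=1}^p\Big(|\alpha_{i,j}|+\sum_{r=1}^{s_j}|\beta_{j,r}|\Big)<1,\qquad i=1,\ldots,N.
\end{equation}
Their main results, Propositions~1--4, concern least squares for a stationary GNARI process, and least squares and quasi-maximum likelihood for a Poisson softplus NGNAR process satisfying \eqref{eq:LN}. All three estimators are strongly consistent and asymptotically normal, and a constrained version of the first is strongly consistent.

Their proofs take GNARI stationarity from \citet{latour}. For NGNAR they use a drift criterion in a specially chosen norm, followed by a Kronecker product recursion for the moments. They then verify the hypotheses of \citet{tj}, which involve third derivatives, separately for each estimator.

\subsection{Some related results}

Linear and log-linear Poisson network models are studied by \citet{pnar}, and the softplus response was brought to count series by \citet{softplus}. \citet{dt} give a unified account of stationarity and moments for multivariate counts, based on contracting random maps. Our moment bound is a weighted form of their argument for exponential moments, but we dispense with the contraction.

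For estimation, the theorems of \citet{tj} produce a consistent sequence of \emph{local} minimizers. Convexity arguments \citep{hp} give a quick route to global minimizers, but the softplus least squares criterion is not convex. Uniform laws of large numbers \citep{jennrich} deal with non-convex criteria on a compact parameter set. Recent work on univariate softplus models includes \citet{lz}, who allow feedback and unit roots and maximize the quasi-likelihood over a compact set. \citet{dz} obtain Berry--Esseen bounds for a different estimating equation under weak dependence assumptions.

\subsection{Grouping by state}

We group the observations according to the value of the preceding $p$ count vectors. Up to a constant, each criterion then measures the discrepancy between the group means and the fitted means. This discrepancy tends to zero at the true parameter, hence also at any parameter that fits at least as well. Finitely many groups determine the parameter, and consistency follows.

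The ingredients are classical. The grouping is the split into lack of fit and pure error that goes back to \citet{fisher}. Proving consistency first for countably many fitted cells, and then for the parameter, follows the approach of \citet{rao} to multinomial data. State-by-state means are also used for branching processes by \citet{bhm}. Our last step is the usual linearization of the score. The contribution here is to combine these ideas into a single proof for all the estimators.

\section{Count Network Time Series: Two Models, One Argument}

This section puts both models in a common form and states the results. The appendix gives the proofs.

\subsection{The models}

Let $W^{(r)}$ have entries $w_{i,q}\mathbb{I}\{q\in\Ne^{(r)}(i)\}$, and put
\[
A_j=\diag(\alpha_{1,j},\ldots,\alpha_{N,j})+\sum_{r=1}^{s_j}\beta_{j,r}W^{(r)},\qquad
\bY_t=(\bX_{t-1}^T,\ldots,\bX_{t-p}^T)^T .
\]
The vector $\theta\in\reals^d$ lists the free parameters and has true value $\theta_0$. The $\alpha$s may be local or global (the same for all nodes), and terms may be omitted. Every $W^{(r)}$ that occurs is taken to be non-zero, since otherwise its coefficients do not enter the model. The matrices $I,W^{(1)},W^{(2)},\ldots$ have disjoint supports, so the linear map from $\theta$ to the intercepts and the matrices $A_j$ is injective. We can write \eqref{eq:eta} as $z_i(\bY_t)^T\theta$, where $z_i(y)\in\reals^d$ is affine in $y$. Unless stated otherwise, $\eta_{i,t}$ and $A_j$ are evaluated at $\theta_0$.

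\subsubsection{GNARI model definition}

Here $\alpha_{i,j},\beta_{j,r}\in[0,1]$ for $j\geq1$, and $\alpha_{i,0}=\lambda_i>0$. Each product in \eqref{eq:eta} is replaced by an independent binomial thinning, and the intercept by an independent $\Poi(\lambda_i)$ innovation. A unit thinned by $w_{i,q}$ and then by $\beta_{j,r}$ survives with probability $\beta_{j,r}w_{i,q}$. Hence, given $\calF_{t-1}$,
\begin{equation}\label{eq:gnari}
X_{i,t}\sim\Poi(\lambda_i)+\sum_{j=1}^p\sum_{q=1}^N\Bin\big(X_{q,t-j},[A_j]_{i,q}\big),
\end{equation}
with all summands and all nodes independent. For this model let $g$ be the identity function.

\subsubsection{NGNAR model definition}

Here the parameters are real and $g$ is the softplus function $s(x)=\log(1+e^x)$. Given $\calF_{t-1}$, the $X_{i,t}$ are independent $\Poi\{g(\eta_{i,t})\}$ variables.

\subsubsection{Common features}

In both models $\{\bY_t\}$ is a Markov chain on the countable set $\natsN^{Np}$. The conditional mean of $X_{i,t}$ is $M_{i,t}=g(\eta_{i,t})$, and $|g(x)|\leq\log2+|x|$. Moreover,
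\begin{equation}\label{eq:mgf}
\E(e^{uX_{i,t}}\mid\calF_{t-1})\leq\exp\{(e^u-1)M_{i,t}\},\qquad u\in\reals.
\end{equation}
This is an equality for NGNAR, and follows from $1+a(e^u-1)\leq\exp\{a(e^u-1)\}$ for GNARI. Finally, a Poisson variable can take any value in $\natsN$, so both models have the following property.
\begin{description}
\item[(P)] Given $\calF_{t-1}$, every $x\in\natsN^N$ whose coordinates are all sufficiently large has positive probability of being $\bX_t$.
\end{description}

\subsection{Stationarity, ergodicity and moments}

We assume that there are $v_1,\ldots,v_N>0$ with
\begin{equation}\label{eq:S}
\sum_{j=1}^p\sum_{q=1}^N\big|[A_j]_{i,q}\big|\,v_q<v_i,\qquad i=1,\ldots,N.
\end{equation}

\begin{remark}\label{rem:S}
This covers the hypotheses of \citet{ln}. Under \eqref{eq:LN}, take $v_i=1$. For a stationary GNARI process with finite mean, take $v=\E\bX_t$, which satisfies $v=\lambda+\sum_jA_jv$ with $\lambda=(\lambda_1,\ldots,\lambda_N)^T$.
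\end{remark}

\begin{lemma}\label{lem:stab}
Assume \eqref{eq:S}, for either model.
\begin{enumerate}
\item The chain $\{\bY_t\}$ has a unique stationary distribution $\pi$, and the stationary process is ergodic. For some $\epsilon>0$, $\E e^{\epsilon X_{i,t}}$ is bounded in $t$, both under $\pi$ and from any fixed initial state. In particular, all moments are finite.
\item From any initial state, and for any $f$ that is integrable under stationarity,
\begin{equation}\label{eq:lln}
n^{-1}\sum_{t=1}^nf(\bY_t,\bX_t)\xrightarrow{a.s.}\E_\pi f(\bY_1,\bX_1).
\end{equation}
\item The vectors $z_i(y)$ with $1\leq i\leq N$ and $\pi(y)>0$ span $\reals^d$.
\end{enumerate}
\end{lemma}

\subsection{Least squares and quasi-maximum likelihood estimation}

Put $m_i(y,\theta)=g\{z_i(y)^T\theta\}$. Given the initial values $\bY_1$ and the observations $\bX_1,\ldots,\bX_n$, each estimator minimizes
\begin{equation}\label{eq:Q}
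Q_n(\theta)=n^{-1}\sum_{t=1}^n\sum_{i=1}^N\ell\{X_{i,t},m_i(\bY_t,\theta)\}
\end{equation}
for one of the losses $\ell$ below, where $0\log0=0$.
\begin{center}
\begin{tabular}{l|c|c|c}
Estimator & $g$ & $\ell(x,m)$ & $h$\\\hline
GNARI least squares & identity & $(x-m)^2/2$ & $1$\\
NGNAR least squares & $s$ & $(x-m)^2/2$ & $s'$\\
NGNAR quasi-likelihood & $s$ & $x\log(x/m)-x+m$ & $s'/s$
\end{tabular}
\end{center}
In the last row, $-nQ_n$ is the Poisson log-likelihood up to terms free of $\theta$. The function $h$ is defined so that
\begin{equation}\label{eq:h}
\frac{\partial}{\partial\eta}\,\ell\{x,g(\eta)\}=h(\eta)\{g(\eta)-x\}.
\end{equation}

\subsection{Asymptotic properties}

Write $z_{i,t}=z_i(\bY_t)$ and $\sigma_{i,t}^2=\Var(X_{i,t}\mid\calF_{t-1})$, and define
\begin{equation}\label{eq:UR}
U=\sum_{i=1}^N\E_\pi\{h(\eta_{i,t})g'(\eta_{i,t})z_{i,t}z_{i,t}^T\},\qquad
R=\sum_{i=1}^N\E_\pi\{h(\eta_{i,t})^2\sigma_{i,t}^2z_{i,t}z_{i,t}^T\}.
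\end{equation}
The following is our main result.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:S}, and let $\Theta\subseteq\reals^d$ be any closed set containing $\theta_0$. The following hold for each of the three criteria and any distribution of the initial values.
\begin{enumerate}
\item Almost surely, $Q_n$ attains its minimum over $\Theta$ for all large $n$, and any choice of minimizer satisfies $\hat\theta_n\to\theta_0$.
\item The matrix $U$ is positive definite. If $\theta_0$ is interior to $\Theta$, then
\[
n^{1/2}(\hat\theta_n-\theta_0)\xrightarrow{D}\MVN(0,U^{-1}RU^{-1}).
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Taking $\Theta=\reals^d$ gives Propositions~1, 3 and~4 of \citet{ln}. Restricting the thinning parameters to $[0,1]$ gives their Proposition~2. The covariance matrices also agree with theirs. For least squares, the Jacobian of the conditional mean has rows $g'(\eta_{i,t})z_{i,t}^T$ and the conditional covariance is $\diag(\sigma_{i,t}^2)$. For quasi-likelihood, $\sigma_{i,t}^2=s(\eta_{i,t})$, so $U=R$ is the Fisher information.
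\end{remark}

The GNARI stationarity in \citet{ln} includes finite second moments, so Remark~\ref{rem:S} suffices for their results. For completeness, we show that strict stationarity alone is also enough. Facts of this kind are familiar for branching processes with immigration; see \citet{kaplan}. The proof of Proposition~\ref{prop:main} does not use this lemma.

\begin{lemma}\label{lem:nec}
Every strictly stationary GNARI process satisfies \eqref{eq:S}.
\end{lemma}

\section{Discussion}

The two models enter the proof through little more than the bound \eqref{eq:mgf} and property~(P). Consistency uses no derivatives, and uses the response function only through the continuity of its inverse. This is why the non-convex criterion costs nothing extra.

The argument depends on the conditional mean being a function of finitely many past counts, so it does not directly cover feedback terms or continuous covariates. We have kept the network fixed and the NGNAR distribution Poisson, as in the estimation theory of \citet{ln}. Their NGNAR stationarity lemma is worded for other conditional distributions too, and we have not treated those.

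\appendix
\section{Proofs}

We use two textbook results.
\begin{description}
\item[Countable Markov chains] \citep[Part~I]{chung}. The set $S$ of positive recurrent states is a union of closed communicating classes, and $\Prob(\bY_t=y)\to0$ for $y\notin S$. Suppose $S$ is a single class. Then there is a unique stationary distribution $\pi$, which is positive exactly on $S$, and the stationary chain is ergodic. If the chain enters $S$ almost surely, then $n^{-1}\sum_{t\leq n}f(\bY_t,\bY_{t+1})\to\E_\pi f(\bY_1,\bY_2)$ almost surely for each non-negative or integrable $f$.
\item[Martingale central limit theorem] \citep[Corollary~3.1, with the Cram\'er--Wold device]{hh}. Let $\zeta_t\in\reals^d$ be square-integrable martingale differences. Suppose that, in probability, $n^{-1}\sum_{t\leq n}\E(\zeta_t\zeta_t^T\mid\calF_{t-1})$ tends to a constant matrix $R$ and $n^{-3/2}\sum_{t\leq n}\E(\|\zeta_t\|^3\mid\calF_{t-1})$ tends to zero. Then $n^{-1/2}\sum_{t\leq n}\zeta_t\xrightarrow{D}\MVN(0,R)$.
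\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Scale $v$ so that every $v_i\geq1$, and choose $\rho<1$ such that the left side of \eqref{eq:S} is at most $\rho v_i$ for all $i$. Take $u>0$ so small that $\kappa=\rho(e^u-1)/u<1$, and put $\xi_{i,t}=uX_{i,t}/v_i$. Since $e^{u/v_i}-1\leq(e^u-1)/v_i$ and $g(x)\leq\log2+|x|$, the bound \eqref{eq:mgf} gives, for a constant $C\geq0$,
\[
\E(e^{\xi_{i,t}}\mid\calF_{t-1})\leq\exp\Big(C+\sum_{j,q}c_{ijq}\,\xi_{q,t-j}\Big),
\qquad c_{ijq}=\frac{e^u-1}{u}\,\frac{|[A_j]_{i,q}|\,v_q}{v_i},
\]
where $\sum_{j,q}c_{ijq}\leq\kappa$. Fix the initial state, and let $K\geq C/(1-\kappa)$ exceed all the initial $\xi$s. H\"older's inequality and induction on $t$ give
\begin{equation}\label{eq:K}
\E e^{\xi_{i,t}}\leq e^C\prod_{j,q}\big(\E e^{\xi_{q,t-j}}\big)^{c_{ijq}}\leq e^{C+\kappa K}\leq e^K .
\end{equation}

The laws of the $\bY_t$ are therefore tight. As $\Prob(\bY_t=y)\to0$ for $y\notin S$, we get $\Prob(\bY_t\in S)\to1$, so the chain enters $S$ almost surely. By (P), any two states lead to a common state in $p$ steps, so $S$ is a single class. This gives $\pi$, ergodicity and \eqref{eq:lln}. Fatou's lemma, applied to the time averages of $e^{\xi_{i,t}}$, transfers \eqref{eq:K} to $\pi$. Parts~1 and~2 follow.

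For part~3, suppose that $z_i(y)^T\theta=0$ for all $i$ and all $y\in S$. Let $a$ and $B_1,\ldots,B_p$ be the intercept vector and lag matrices built from this $\theta$. Then $a+\sum_jB_j\bX_{t-j}=0$ almost surely under stationarity. If $B_j$ were the first non-zero matrix, then $B_j\bX_{t-j}$ would be determined by earlier observations, contrary to (P). So every $B_j$ vanishes, hence $a=0$ and $\theta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}, part 1]
By conditioning, we may fix the initial state in both parts of the proposition. Both losses are non-negative and convex in $x$, and $\ell(x,m)-\ell(x,m')$ is affine in $x$. For the Poisson loss, applying $\log a\leq a-1$ to $a=\sqrt{m/x}$ and to $a=x/m$ gives
\begin{equation}\label{eq:dev}
(\sqrt x-\sqrt m)^2\leq\ell(x,m)\leq(x-m)^2/m,
\end{equation}
which also holds at $x=0$. Thus $\E_\pi\ell(X_{i,t},M_{i,t})$ is at most one for the Poisson loss. For squared error it is finite by Lemma~\ref{lem:stab}.

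Let $n_y$ be the number of times $t\leq n$ with $\bY_t=y$, and let $\bar X_{i,n}(y)$ be the average of $X_{i,t}$ over these times. Define
\[
L_n(\theta)=\sum_{y:\,n_y>0}\ \sum_{i=1}^N\frac{n_y}{n}\,\ell\{\bar X_{i,n}(y),m_i(y,\theta)\}.
\]
Because differences of losses are affine in $x$,
\begin{equation}\label{eq:group}
Q_n(\theta)-Q_n(\theta_0)=L_n(\theta)-L_n(\theta_0).
\end{equation}
By \eqref{eq:lln}, almost surely,
\begin{equation}\label{eq:cell}
n_y/n\to\pi(y)>0\quad\text{and}\quad\bar X_{i,n}(y)\to m_i(y,\theta_0)\qquad\text{for all $i$ and $y\in S$}.
\end{equation}

Let $F\subset S$ be finite. The terms of $L_n(\theta_0)$ with $y\in F$ tend to zero by \eqref{eq:cell}. To the other terms we apply Jensen's inequality and then \eqref{eq:lln}, obtaining
\[
\limsup_nL_n(\theta_0)\leq\sum_{i=1}^N\E_\pi\big[\ell(X_{i,t},M_{i,t})\,\mathbb{I}\{\bY_t\notin F\}\big]\quad\text{a.s.}
\]
Letting $F$ increase to $S$ along a sequence shows that $L_n(\theta_0)\to0$ almost surely.

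Fix an outcome for which this and \eqref{eq:cell} hold. Let $\theta_n$ be any point of the set $\mathcal{C}_n=\{\theta\in\Theta:Q_n(\theta)\leq Q_n(\theta_0)\}$. By \eqref{eq:group}, $L_n(\theta_n)\leq L_n(\theta_0)\to0$, so each of the non-negative terms of $L_n(\theta_n)$ tends to zero. Together with \eqref{eq:cell}, and \eqref{eq:dev} for the Poisson loss, this gives
\[
m_i(y,\theta_n)\to m_i(y,\theta_0)\qquad\text{for all $i$ and $y\in S$}.
\]
Applying $g^{-1}$ yields $z_i(y)^T(\theta_n-\theta_0)\to0$. These vectors span $\reals^d$, so $\theta_n\to\theta_0$.

The choice of $\theta_n$ was arbitrary, so $\sup_{\theta\in\mathcal{C}_n}\|\theta-\theta_0\|\to0$. The closed non-empty set $\mathcal{C}_n$ is thus eventually compact. Minimizers of $Q_n$ then exist, and they all lie in $\mathcal{C}_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}, part 2]
The identity $s'=1-e^{-s}$ gives $0<s''\leq s'\leq\min(1,s)$, and $(s'/s)'=s''/s-(s'/s)^2$. Hence, in all three cases, $0<g',h\leq1$ and $|h'|\leq1$. In particular $U$ and $R$ are finite, and $U$ is positive definite by part~3 of Lemma~\ref{lem:stab}.

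By part~1, $\hat\theta_n$ is eventually interior to $\Theta$, so that $\nabla Q_n(\hat\theta_n)=0$. Using \eqref{eq:h}, we then have
\begin{equation}\label{eq:lin}
H_n\,n^{1/2}(\hat\theta_n-\theta_0)=n^{-1/2}\sum_{t=1}^n\zeta_t,\qquad
\zeta_t=\sum_{i=1}^Nh(\eta_{i,t})(X_{i,t}-M_{i,t})z_{i,t},
\end{equation}
where $H_n$ is the average of $\nabla^2Q_n$ over the segment from $\theta_0$ to $\hat\theta_n$.

The Hessian is $\nabla^2Q_n(\theta)=n^{-1}\sum_tJ_t(\theta)$, with
\[
J_t(\theta)=\sum_{i=1}^N\big[h(\eta)g'(\eta)+h'(\eta)\{g(\eta)-X_{i,t}\}\big]_{\eta=z_{i,t}^T\theta}\ z_{i,t}z_{i,t}^T .
\]
Since $\E(X_{i,t}\mid\calF_{t-1})=g(\eta_{i,t})$, we have $\E_\pi J_t(\theta_0)=U$. Let $\omega_t(\delta)$ be the supremum of $\|J_t(\theta)-J_t(\theta_0)\|$ over $\|\theta-\theta_0\|\leq\delta$. For $\delta\leq1$ this is bounded by a polynomial in $(\bY_t,\bX_t)$, and it tends to zero with $\delta$. Part~1, \eqref{eq:lln} and dominated convergence therefore give, almost surely,
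\[
\limsup_n\|H_n-U\|\leq\inf_{k\geq1}\E_\pi\omega_t(1/k)=0 .
\]

The $\zeta_t$ are martingale differences with finite moments. The nodes are conditionally independent, so
\[
\E(\zeta_t\zeta_t^T\mid\calF_{t-1})=\sum_{i=1}^Nh(\eta_{i,t})^2\sigma_{i,t}^2z_{i,t}z_{i,t}^T .
\]
By \eqref{eq:lln}, the time average of this matrix tends to $R$, and that of $\E(\|\zeta_t\|^3\mid\calF_{t-1})$ has a finite limit. The right side of \eqref{eq:lin} therefore converges in distribution to $\MVN(0,R)$, and Slutsky's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Write $\E(\bY_{t+1}\mid\calF_{t-1})=A\bY_t+b$, where $A$ is the companion matrix of $A_1,\ldots,A_p$ and $b=(\lambda^T,0,\ldots,0)^T$. Suppose that $A$ has spectral radius $\varrho\geq1$. The Perron--Frobenius theorem provides $\gamma\geq0$, with largest entry one, such that $\gamma^TA=\varrho\gamma^T$. If the first block of $\gamma$ vanished, this equation would make every block vanish. Hence $c=\gamma^Tb>0$.

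Given $\calF_{t-1}$, the coordinates of $\bY_{t+1}$ are independent, and each obeys \eqref{eq:mgf} with its own conditional mean. For the coordinates that are already known, this is just $u\leq e^u-1$. Since $1-e^{-a/k}\geq a/(k+1)$ for $a\in[0,1]$ and $k\geq1$,
\[
\E\big(e^{-\gamma^T\bY_{t+1}/k}\mid\calF_{t-1}\big)\leq\exp\{-(c+\gamma^T\bY_t)/(k+1)\}.
\]
By stationarity, the numbers $\phi_k=\E e^{-\gamma^T\bY_t/k}\in(0,1]$ satisfy $\phi_k\leq e^{-c/(k+1)}\phi_{k+1}$. The harmonic series diverges, so $\phi_1=0$, a contradiction.

Thus $\varrho<1$, and $\mu=\sum_{k\geq0}A^kb\geq0$ solves $\mu=A\mu+b$. The blocks of $\mu$ all equal one vector $v$ with $v=\lambda+\sum_jA_jv$, and this $v$ satisfies \eqref{eq:S}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armillotta and Fokianos(2024)]{pnar}
Armillotta, M. and Fokianos, K. (2024) Count network autoregression. \emph{J. Time Ser. Anal.}, \textbf{45}, 584--612.

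\bibitem[Braunsteins et~al.(2022)]{bhm}
Braunsteins, P., Hautphenne, S. and Minuesa, C. (2022) Consistent least squares estimation in population-size-dependent branching processes. arXiv:2211.10898.

\bibitem[Chung(1967)]{chung}
Chung, K.~L. (1967) \emph{Markov Chains with Stationary Transition Probabilities}, 2nd edn. Springer.

\bibitem[Debaly and Truquet(2019)]{dt}
Debaly, Z.~M. and Truquet, L. (2019) Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

\bibitem[Debaly and Zotsa-Ngoufack(2026)]{dz}
Debaly, Z.~M. and Zotsa-Ngoufack, A.~B. (2026) Uniform Gaussian approximation for the quasi-likelihood estimator for a weakly dependent nonlinear time series models. arXiv:2609.04613.

\bibitem[Fisher(1922)]{fisher}
Fisher, R.~A. (1922) The goodness of fit of regression formulae, and the distribution of regression coefficients. \emph{J. R. Statist. Soc.}, \textbf{85}, 597--612.

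\bibitem[Hall and Heyde(1980)]{hh}
Hall, P. and Heyde, C.~C. (1980) \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hjort and Pollard(1993)]{hp}
Hjort, N.~L. and Pollard, D. (1993) Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

\bibitem[Jennrich(1969)]{jennrich}
Jennrich, R.~I. (1969) Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.}, \textbf{40}, 633--643.

\bibitem[Kaplan(1973)]{kaplan}
Kaplan, N. (1973) The multitype Galton--Watson process with immigration. \emph{Ann. Probab.}, \textbf{1}, 947--953.

\bibitem[Knight et~al.(2020)]{gnar}
Knight, M., Leeming, K., Nason, G. and Nunes, M. (2020) Generalized network autoregressive processes and the GNAR package. \emph{J. Statist. Softw.}, \textbf{96}(5), 1--36.

\bibitem[Latour(1997)]{latour}
Latour, A. (1997) The multivariate GINAR($p$) process. \emph{Adv. Appl. Probab.}, \textbf{29}, 228--248.

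\bibitem[Liu and Nason(2023)]{ln}
Liu, H. and Nason, G. (2023) New methods for network count time series. arXiv:2312.01944 (the version containing Propositions~1--4).

\bibitem[Lu and Zhu(2026)]{lz}
Lu, Y. and Zhu, F. (2026) Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

\bibitem[Rao(1958)]{rao}
Rao, C.~R. (1958) Maximum likelihood estimation for the multinomial distribution with infinite number of cells. \emph{Sankhy\=a}, \textbf{20}, 211--218.

\bibitem[Tj{\o}stheim(1986)]{tj}
Tj{\o}stheim, D. (1986) Estimation in nonlinear time series models. \emph{Stoch. Process. Appl.}, \textbf{21}, 251--273.

\bibitem[Wei{\ss} et~al.(2022)]{softplus}
Wei{\ss}, C.~H., Zhu, F. and Hoshiyar, A. (2022) Softplus INGARCH models. \emph{Statist. Sinica}, \textbf{32}, 1099--1120.

\end{thebibliography}

\end{document}
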